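\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\usepackage[labelfont={bf},margin=1cm]{caption}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{Optimal encoding of multiple stimulus attributes\\ by monotonically tuned neural populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how a population of independent Poisson neurons should share a budget of $R$ expected spikes among $k$ stimulus attributes, when every tuning curve is nondecreasing in every attribute. We maximize Shannon information over all such populations, of any size. For one attribute with a continuous distribution, we obtain the optimum in closed form at every budget. For $k$ attributes with a regular prior density, we show that the optimum is $k\log R+\Gamma+o(1)$ as $R\to\infty$, where $\Gamma$ is the value of a concave variational problem for the summed response of the population. We solve this problem for all priors with a nonsingular Gaussian copula, a class that includes independent attributes. The optimal summed response depends on a single weighted sum of the Gaussianized attributes. For independent attributes the information is $k\log(R/\sqrt{k})+o(1)$, so that separate populations for the separate attributes need asymptotically $\sqrt{k}$ times as many spikes. For all priors in the class, tuning curves that are products of one-dimensional curves can be asymptotically optimal if and only if $k\le3$.
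\end{abstract}

\section{Introduction}
Efficient coding theories seek to derive the tuning of sensory neurons from the statistics of the environment and the cost of neural activity \cite{Barlow,Laughlin}. For intensity variables such as contrast or sound level, tuning curves are often monotonic, and the cost takes an unusual form. A neuron recruited by a weak stimulus goes on firing for every stronger one, so precision at one point of the stimulus range is paid for at all the points above it.

Ganguli and Simoncelli \cite[Sec.~5.1]{GS} turned this observation into a constraint. For a population of cell density $d(s)$ and gain $g(s)$, and a prior with cumulative distribution $P$, the expected spike count is $\int(1-P)\,d\,g\ud s$. They optimized Fisher information objectives under this constraint, within a family of warped populations encoding one attribute. They remarked that independent attributes could be encoded separably, by products of one-dimensional tuning curves, and left dependent attributes open. But the monotonic cost suggests a question that arises even under independence. With several attributes, the same spike can be evidence that each of several intensities is high. Can the attributes share the cost of sustained firing, and how much can be saved?

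Earlier work approaches this question from two sides. For one attribute, monotonic codes with metabolic costs have been optimized in a Fisher approximation \cite{Wang16}. Shannon information has been maximized under a limit on the peak rate of each neuron \cite{Nikitin,Gjorgjieva,Shao}. The closest results are the exact formulas of \cite{Gjorgjieva,Shao}, which assume non-overlapping dynamic ranges and evaluate the mean spike count after the optimization. For several attributes, there are solutions with one neuron per dimension \cite{Wang13}, for warped lattices of tuning curves with a Fisher objective \cite{Yerxa}, and for uniform Gaussian populations with a squared error objective \cite{Harel}. Advantages of mixed selectivity have been established within particular families of codes \cite{Finkelstein,Johnston,Subramaniam}. We know of no earlier determination of the Shannon optimum over all nondecreasing populations under a mean spike budget, even for one attribute.

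Here, we determine that optimum for independent Poisson neurons. For one continuously distributed attribute, the solution is exact at every budget. For a fixed number $k$ of attributes and a regular prior, we determine the information up to an error that vanishes at large budgets, and show that the prior uniquely specifies the limiting summed response. The solution has a closed form when the prior has a nonsingular Gaussian copula. For independent attributes, sharing reduces the required number of spikes by a factor that tends to $\sqrt{k}$, and the separable code is strictly suboptimal for every $k\ge2$.

\section{Response model and spike budget}
The stimulus $S=(S_1,\dots,S_k)$ is drawn from a prior on $\R^k$. We write $s\le t$ when $s_i\le t_i$ for all $i$, and call a function \emph{monotonic} if it is Borel measurable and nondecreasing in this order. A population is a finite list of monotonic tuning curves $h_1,\dots,h_N:\R^k\to[0,\infty)$. Given $S=s$, the spike counts $r=(r_1,\dots,r_N)$ are independent Poisson variables with means $h_n(s)$. A neuron is \emph{binary} if its tuning curve takes only one nonzero value.

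The resource constraint is that of \cite{GS}. It involves only the \emph{summed response} $\Lambda$:
\begin{align}
\E\,\Lambda(S)\le R,\qquad\Lambda(s)=\sum_{n=1}^Nh_n(s).\label{budget}
\end{align}
We place no restriction on the steepness, overlap or peak rates of the tuning curves.

\section{The information objective}
How much can such a population convey about the stimulus? We define
\begin{align}
C(R)=\sup_{N,\;h_1,\dots,h_N}I(S;r),\qquad\text{s.t.}\quad\E\,\Lambda(S)\le R,\label{objective}
\end{align}
with information measured in nats. The problem is unchanged by an increasing reparameterization of each attribute. General changes of coordinates, such as whitening, do not preserve monotonicity.

We write $H$ for entropy (differential entropy for continuous variables), $S_{-i}$ for the attributes other than $S_i$, and $\ind$ for an indicator. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use throughout the fact that a monotonic function on $\R^k$ is differentiable, and hence continuous, almost everywhere \cite{CC}.

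\section{How should the spikes be shared?}
We solve Eq.~(\ref{objective}) in three steps. First, we show that for one attribute, all populations with a given summed response are degraded versions of a single scalar channel. Second, we apply this result along each coordinate axis to reduce the problem with several attributes to an optimization of the summed response. Finally, we solve that optimization in closed form.

\subsection{Exact solution for one attribute}
For $x\ge0$, let $W_x$ be the distribution of $\max(x-\mathcal E,0)$, where $\mathcal E$ is exponential with mean one. It has mass $e^{-x}$ at zero and density $e^{y-x}$ on $(0,x)$.

\begin{lemma}\label{lem:scalar}
Let $k=1$ and let $S$ have any distribution on an interval $J$. Put $X=\Lambda(S)-\inf_J\Lambda$, and let $Y$ have conditional distribution $W_X$. Then $I(S;r)\le I(X;Y)$. Moreover,
\begin{align}
I(S;r)&\le\lambda\,\E X+\log z_\lambda\quad\text{for all }\lambda>0,\qquad z_\lambda=1+e^{-1-\lambda}/\lambda,\label{meanbound}\\
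I(S;r)&\le\log(1+A/e)\quad\text{if }X\le A.\label{peakbound}
\end{align}
\end{lemma}

\begin{proof}
For $s<t$ we have $0\le h_n(t)-h_n(s)\le\Lambda(t)-\Lambda(s)$. Hence on $J$,
\[
h_n-\inf_Jh_n=G_n\big(\Lambda-\inf_J\Lambda\big),
\]
where the $G_n$ are nondecreasing, 1-Lipschitz, and sum to the identity. Extend them to $[0,\infty)$ by continuity, linearly across gaps in their domain, and with slope $1/N$ beyond it. These properties persist, and $G_n(0)=0$.

Take a unit-rate Poisson process $\Pi$ on $(0,\infty)$, independent of $S$, and give a point at $y$ the label $n$ with probability $G_n'(y)$. The numbers of points in $(0,X]$ with each label are conditionally independent Poisson variables with means $G_n(X)$. Adding independent Poisson counts with means $\inf_Jh_n$ produces $r$. Let $Y$ be the last point of $\Pi$ in $(0,X]$, or zero if there is none. It has distribution $W_X$. Given $Y=y$, the earlier points form a unit-rate process on $(0,y)$, whatever the value of $S$. Thus $S\to X\to Y\to r$ is a Markov chain, and $I(S;r)\le I(X;Y)$.

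For $\lambda\ge0$, let $Q_\lambda$ be the measure with unit mass at zero and density $e^{-1-\lambda-\lambda y}$ on $(0,\infty)$. Since $\int_0^x(y+1)e^{y-x}\ud y=x$,
\[
\int\log\frac{\mathrm dW_x}{\mathrm dQ_\lambda}\ud W_x=-xe^{-x}+\int_0^xe^{y-x}\big[(1+\lambda)(y+1)-x\big]\ud y=\lambda x .
\]
For $\lambda>0$ the total mass of $Q_\lambda$ is $z_\lambda$, so
\begin{align}
I(X;Y)=\lambda\,\E X+\log z_\lambda-D_{\rm KL}\big(P_Y\,\|\,Q_\lambda/z_\lambda\big).\label{dual}
\end{align}
This proves Eq.~(\ref{meanbound}). The same argument with $Q_0$ restricted to $[0,A]$, which has mass $1+A/e$, proves Eq.~(\ref{peakbound}).
\end{proof}

Eq.~(\ref{dual}) is an instance of the standard duality method for capacity bounds \cite{LM}. The right side of Eq.~(\ref{peakbound}) is the limit as $N\to\infty$ of the formula $\log(1+N(1-q)q^{q/(1-q)})$ of \cite{Gjorgjieva,Shao} for binary neurons, with $q=e^{-A/N}$. We will need its validity for arbitrary, overlapping tuning curves.

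\begin{theorem}\label{thm:one}
Let $k=1$, and let the prior have a continuous distribution function $P$. For every $R>0$,
\[
C(R)=C_1(R):=\min_{\lambda>0}\Big[\lambda R+\log\big(1+e^{-1-\lambda}/\lambda\big)\Big].
\]
The minimum is attained at the unique solution of $\lambda R=(1+\lambda)/(1+\lambda e^{1+\lambda})$. With this $\lambda$, put
\begin{align}
\Lambda^*(s)=\frac1\lambda\max\Big(0,\ \log\frac{\lambda R}{1-P(s)}\Big).\label{lamstar}
\end{align}
The binary populations $h_n(s)=g\,\ind\{\Lambda^*(s)\ge ng\}$, $n\le N$, meet the budget, and their information tends to $C_1(R)$ as $g\to0$ and $Ng\to\infty$. As $R\to\infty$, $C_1(R)=\log R+o(1)$.
\end{theorem}

\begin{proof}
The upper bound is Eq.~(\ref{meanbound}). The function $(1+1/\lambda)/(1+\lambda e^{1+\lambda})$ decreases strictly from $\infty$ to $0$, so the stated equation has a unique solution, and $\lambda R<1$.

Since $P(S)$ is uniform, $X=\Lambda^*(S)$ is zero with probability $1-\lambda R$, and is otherwise exponential with rate $\lambda$. Its mean is $R$. For $y>0$, the density of the corresponding $Y$ is
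\[
\lambda R\int_y^\infty\lambda e^{-\lambda x}e^{y-x}\ud x=\frac{\lambda^2R}{1+\lambda}\,e^{-\lambda y}=\frac{e^{-1-\lambda-\lambda y}}{z_\lambda}.
\]
Hence $P_Y=Q_\lambda/z_\lambda$, and Eq.~(\ref{dual}) gives $I(X;Y)=\lambda R+\log z_\lambda$.

The stated populations have $\Lambda\le\Lambda^*$. Realize $r_n$ as the number of points of $\Pi$ in $((n-1)g,ng]$ if $ng\le X$, and as zero otherwise. Then $g\max\{n:r_n>0\}$, taken to be zero when there are no spikes, converges almost surely to $Y$. Mutual information is lower semicontinuous under convergence in distribution, so $\liminf I(S;r)\ge\lambda R+\log z_\lambda$. This matches the upper bound. Finally, as $R\to\infty$ we have $\lambda R\to1$ and $z_\lambda\sim R/e$.
\end{proof}

An input consisting of an atom and an exponential also achieves the capacity of the related channel with additive exponential noise \cite{Verdu}. Here, the atom is a range of weak stimuli for which the entire population is silent.

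Above that range, if the prior has density $p$, the slope of $\Lambda^*$ is proportional to the hazard rate $p/(1-P)$. The infomax solution of \cite{GS} has $d=Np$ and $g=R/[N(1-P)]$, so their product $dg$ has exactly this shape. Their Fisher information, however, is proportional to $NR$ and grows without limit as neurons are added, whereas the Shannon information never exceeds $C_1(R)$. (See \cite{Bethge,WS} for other discrepancies between the two measures.)

\subsection{Variational problem for several attributes}
We call a prior \emph{regular} if it has a positive continuous density $p$ on $\R^k$, and
\begin{align}
\E\log(1+|S|)<\infty,\qquad\E\,\ell(S)<\infty,\qquad\text{where }\ \ell(s)=\max_{|u|_\infty\le2}|\log p(s+u)|.\label{regular}
\end{align}
Examples are nonsingular Gaussian and Student distributions, and their finite mixtures. Let $\X$ be the set of monotonic functions $x\ge0$ with $\E\,x(S)\le1$, which we think of as normalized summed responses $\Lambda/R$. Define
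\begin{align}
F(x)=H(S)-k+\E\sum_{i=1}^k\log\partial_ix(S).\label{F}
\end{align}
For regular priors this is well defined in $[-\infty,\infty)$ (Appendix~\ref{app:upper}).

To see why $F$ appears, suppose all attributes but the $i$th were known. Lemma~\ref{lem:scalar} suggests that the remaining uncertainty is at best exponential, with mean $1/\partial_i\Lambda$ and entropy $1-\log\partial_i\Lambda$. The next two lemmas, proved in Appendices~\ref{app:upper} and \ref{app:lower}, show that this bound holds and can be reached for all attributes at once. Both assume a regular prior.

\begin{lemma}\label{lem:upper}
Every sequence of populations with budgets $R\to\infty$ has a subsequence along which $\Lambda/R$ converges almost everywhere to some $x\in\X$. Along any such subsequence, $\limsup\,[I(S;r)-k\log R]\le F(x)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose $N(R)/R\to\infty$, and let $C'(R)$ be the supremum in Eq.~(\ref{objective}) over populations of at most $N(R)$ binary neurons. Then $\liminf_{R\to\infty}[C'(R)-k\log R]\ge F(x)$ for every $x\in\X$.
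\end{lemma}

\begin{theorem}\label{thm:general}
For a regular prior, $F$ has a finite maximum $\Gamma$ on $\X$, and the maximizer $x^*$ is unique up to null sets. As $R\to\infty$,
\[
C(R)=k\log R+\Gamma+o(1).
\]
This can be attained with $N(R)$ binary neurons whenever $N(R)/R\to\infty$. For every sequence of populations that attains it, $\Lambda(S)/R\to x^*(S)$ in probability.
\end{theorem}

\begin{proof}
Let $b(t)=\frac12+\frac1\pi\arctan t$. The function $k^{-1}\sum_ib(s_i)$ lies in $\X$ and has finite $F$, by Eq.~(\ref{regular}). Choose populations along which $I(S;r)-k\log R$ tends to $\limsup[C(R)-k\log R]$, and let $x^*$ be a limit given by Lemma~\ref{lem:upper}. The two lemmas yield
\[
F(x^*)\ge\limsup\,[C(R)-k\log R]\ge\liminf\,[C'(R)-k\log R]\ge\sup_\X F>-\infty .
\]
All these quantities are therefore equal and finite.

If $x$ and $y$ are maximizers, then $(x+y)/2\in\X$, and strict concavity of the logarithm forces $\nabla x=\nabla y$ almost everywhere. The function $u=\min(x,y)\in\X$ has this same gradient almost everywhere, so $F(u)=\Gamma$. In particular $\E u>0$, and $F(u/\E u)=\Gamma-k\log\E u$. Hence $\E u=1$, which forces $x=u=y$ almost everywhere. Lastly, by Lemma~\ref{lem:upper}, every subsequence of an optimal sequence has a further subsequence along which $\Lambda/R\to x^*$ almost everywhere.
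\end{proof}

Although the population resolves on the order of $R^k$ stimuli, the number of neurons need only grow faster than $R$.

\subsection{Closed form solution for Gaussian copulas}
Suppose that each attribute ranges over an open interval, on which its distribution function $P_i$ increases continuously and strictly from $0$ to $1$. Tuning curves are defined on the product of these intervals. The Gaussianized attributes are $\xi_i=\Phi^{-1}(P_i(s_i))$. The prior has a \emph{Gaussian copula} if they are jointly normal, and we assume that their correlation matrix $\Sigma$ is nonsingular. Independent attributes correspond to the identity matrix, whatever their marginal distributions.

There is a unique vector $w$ with positive entries such that
\begin{align}
w_i\,(\Sigma w)_i=1/k\qquad\text{for all }i.\label{weights}
\end{align}
Indeed, these are the stationarity conditions for $\frac k2w^T\Sigma w-\sum_i\log w_i$, which is strictly convex on the positive orthant and diverges at its boundary and at infinity. Eq.~(\ref{weights}) is a classical matrix scaling problem \cite{MO}, and also defines the equal risk contribution portfolio \cite{Maillard}. It says that each attribute contributes equally to the variance of $w\cdot\xi$, which is one.

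\begin{theorem}\label{thm:gauss}
For a prior with a nonsingular Gaussian copula, as $R\to\infty$,
\[
C(R)=k\log R+\tfrac12\log\det\Sigma+\sum_{i=1}^k\log w_i+o(1).
\]
The limiting normalized summed response of every asymptotically optimal sequence of populations is
\begin{align}
x^*(s)=\psi(w\cdot\xi),\qquad\psi(t)=-\log\big(1-\Phi(t)\big).\label{xstar}
\end{align}
In particular, $C(R)=k\log(R/\sqrt k)+o(1)$ for independent attributes.
\end{theorem}

\begin{proof}
After reparameterizing each attribute, we may assume $S\sim\mathcal N(0,\Sigma)$. This prior is regular, so it suffices to maximize $F$. Put $v=\Sigma w$, whose entries $v_i=1/(kw_i)$ are positive. The variable $T=w\cdot S$ is standard normal. It is uncorrelated with $S^\perp=S-Tv$, and hence independent of it.

For $x\in\X$, let $y(t)=x(S^\perp+tv)$. This function is nondecreasing, and $y'(T)=\sum_iv_i\,\partial_ix(S)$ almost surely. By the inequality of arithmetic and geometric means,
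\begin{align}
\sum_i\log\partial_ix(S)=\sum_i\log w_i+\sum_i\log\big(kv_i\,\partial_ix(S)\big)\le\sum_i\log w_i+k\log y'(T).\label{amgm}
\end{align}
Since $1-e^{-y}$ is nondecreasing with values in $[0,1]$,
\[
\E\Big[\frac{e^{-y(T)}\,y'(T)}{\varphi(T)}\;\Big|\;S^\perp\Big]=\int e^{-y(t)}y'(t)\ud t\le1 .
\]
Jensen's inequality then gives
\begin{align}
\E\log y'(T)\le\E\,x(S)+\E\log\varphi(T)\le1-\tfrac12\log(2\pi e).\label{jensen}
\end{align}
Substituting these bounds and $H(S)=\frac k2\log(2\pi e)+\frac12\log\det\Sigma$ into Eq.~(\ref{F}), we find
\[
F(x)\le\tfrac12\log\det\Sigma+\sum_i\log w_i .
\]
For $x(s)=\psi(w\cdot s)$ we have $y=\psi$ and $kv_i\,\partial_ix(S)=\psi'(T)$ for all $i$. Also, $e^{-\psi}\psi'=\varphi$ and $\E\,\psi(T)=1$. Thus equality holds in Eqs.~(\ref{amgm}) and (\ref{jensen}).
\end{proof}

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
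&\bf Independent&\bf Common correlation $\rho$&\bf General\\\hline
{\bf Weights}\hfill\ $w_i$&$k^{-1/2}$&$[k(1+(k-1)\rho)]^{-1/2}$&$w_i(\Sigma w)_i=1/k$\\
{\bf Constant}\hfill\ $\Gamma$&$-\frac k2\log k$&$-\frac k2\log k+\frac{k-1}2\log\frac{1-\rho}{1+(k-1)\rho}$&$\frac12\log\det\Sigma+\sum_i\log w_i$\\\hline
\end{tabular}
\end{center}
\caption{Optimal monotonic populations for priors with a nonsingular Gaussian copula. As $R\to\infty$ with $k$ fixed, the information is $k\log R+\Gamma+o(1)$, and $\Lambda/R$ tends to $-\log(1-\Phi(w\cdot\xi))$.}
\label{tab}
\end{table}

Table~\ref{tab} lists special cases. The normal distribution appears in the solution even when nothing in the problem is Gaussian. For a uniform prior on the unit cube, for example, the optimal summed response is a function of $\sum_i\Phi^{-1}(s_i)$.

The sign of the dependence matters. For two attributes, $\Gamma=-\log2-\operatorname{artanh}\rho$, so negatively correlated attributes allow \emph{more} information to be transmitted than independent ones. Intuitively, one stimulus then seldom exceeds another in both attributes, and monotonicity forces fewer spikes.

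Note also that Eq.~(\ref{xstar}) describes the sum of the tuning curves only. If each neuron depended on $w\cdot\xi$ alone, the information would be at most $C_1(R)=\log R+o(1)$. The remaining $(k-1)\log R$ comes from differences among neurons that vanish in the sum.

\section{Extensions}
\subsection{Limited mixing of attributes}
How many attributes must a neuron respond to? Let $m_n$ be the number of attributes on which $h_n$ depends, and let $\bar m=R^{-1}\sum_nm_n\,\E h_n(S)$. When the whole budget is used, $\bar m$ is the average of $m_n$ weighted by spike count.

\begin{proposition}\label{prop:mix}
For independent attributes and every $R>0$, every population satisfies $I(S;r)\le k\,C_1(\bar mR/k)$, where $C_1(0)=0$.
\end{proposition}

\begin{proof}
By independence and the chain rule, $I(S;r)\le\sum_iI(S_i;r\,|\,S_{-i})$. Given $S_{-i}$, the neurons that do not depend on $s_i$ may be discarded. Let $R_i$ be the expected spike count of the others. Applying Eq.~(\ref{meanbound}) conditionally gives $I(S_i;r\,|\,S_{-i})\le\lambda R_i+\log z_\lambda$. Sum over $i$, use $\sum_iR_i=\bar mR$, and minimize over $\lambda$.
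\end{proof}

Now take independent attributes with marginals as in Theorem~\ref{thm:gauss}. If each neuron responds to one attribute, the optimum is exactly $kC_1(R/k)=k\log(R/k)+o(1)$, approached by $k$ copies of the code in Theorem~\ref{thm:one}. Such segregated populations need $(1+o(1))\sqrt k$ times the budget of an optimal population to convey the same information. Proposition~\ref{prop:mix} also shows that every asymptotically optimal sequence has $\liminf\bar m\ge\sqrt k$.

\subsection{Product tuning curves}
A neuron has \emph{product tuning} if $h_n(s)=\prod_ih_{n,i}(s_i)$, with nonnegative nondecreasing factors. We call a population \emph{separable} if it is built from $k$ one-dimensional populations by forming all products with one factor from each. This is the natural reading, for monotonic neurons, of the construction suggested in \cite{GS}.

\begin{theorem}\label{thm:product}
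Let the prior have a nonsingular Gaussian copula.

(a) If $k\le3$, populations with product tuning attain $C(R)-o(1)$ as $R\to\infty$. If $k\ge4$, they fall short of $C(R)$ by at least a positive constant for all large $R$.

(b) For independent attributes, separable populations satisfy
\[
I(S;r)\le k\log\big(\kappa_kR/\sqrt k\big)+o(1),\qquad\kappa_k=k!\,e^{k-1}k^{-k-1/2},
\]
and $\kappa_k<1$ for all $k\ge2$.
\end{theorem}

\begin{proof}
We work in Gaussianized coordinates.

(a) The normal hazard rate $\psi'=\varphi/(1-\Phi)$ satisfies $0<\psi''<1$ and $\psi'''>0$ on $\R$ \cite{Sampford}. Also, $\psi$, $\psi'$ and $\psi''$ vanish at $-\infty$. For $k\le3$, integrating one coordinate at a time gives
\begin{align}
x^*(s)=\int_{t\le s}w_1\cdots w_k\,\psi^{(k)}(w\cdot t)\ud t,\label{corners}
\end{align}
with a positive integrand. This writes $x^*$ as a superposition of the product tuning curves $\ind\{s\ge t\}$. Appendix~\ref{app:lower} shows that finite populations with product tuning built from it attain $F(x^*)$.

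For $k\ge4$, suppose that populations with product tuning attain $C(R)-o(1)$ along some sequence of budgets. By Theorem~\ref{thm:general}, $\Lambda/R\to x^*$ almost everywhere along a subsequence. Differencing a product tuning curve once in each of the first four coordinates, with a fixed positive step, gives a nonnegative function. This property passes to sums and almost everywhere limits, and then holds everywhere for the continuous function $x^*$. Letting the step tend to zero gives $\psi^{(4)}\ge0$. Then $\psi''$ is convex and bounded on $\R$, and so is a positive constant. This contradicts $\psi'>0$.

(b) For a separable population, independence lets us write $\Lambda/R$ as a product of one-dimensional nondecreasing functions, each with mean at most one. Given any sequence with $R\to\infty$, apply the first part of Lemma~\ref{lem:upper} to each factor. Along a subsequence, $\Lambda/R\to x=\prod_ix_i(s_i)$ almost everywhere, with $\E\,x_i(S_i)\le1$. For this limit,
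\[
F(x)=\sum_i\Big(H(S_i)-1+\E\big[\log x_i'(S_i)+(k-1)\log x_i(S_i)\big]\Big).
\]
Let $\gamma(y)=k^ky^{k-1}e^{-ky}/(k-1)!$, a probability density on $[0,\infty)$. Since $\int\gamma(x_i)\,x_i'\ud s_i\le1$, Jensen's inequality gives $\E\log[\gamma(x_i)x_i'/\varphi]\le0$. Each summand is thus at most $k-1+\log((k-1)!/k^k)=\log(\kappa_k/\sqrt k)$, and Lemma~\ref{lem:upper} gives the bound. Finally, $\kappa_1=1$ and $\kappa_{k+1}/\kappa_k=e\,(1+1/k)^{-k-1/2}<1$.
\end{proof}

The loss established in (b) is modest, since $\kappa_2\approx0.96$ and $\kappa_k\to\sqrt{2\pi}/e\approx0.92$. The loss from segregating the attributes, in contrast, grows without limit in $k$.

\subsection{Discrimination thresholds}
Suppose an observer of a binary population must decide between two equally likely stimuli $s\le t$. Only the neurons that are silent at $s$ and active at $t$ are informative, and an optimal rule reports $t$ if any of them fires. The error probability is $\frac12e^{-[\Lambda(t)-\Lambda(s)]}$. For the populations of Theorem~\ref{thm:one}, and stimuli with $0<1-P(t)\le1-P(s)\le\lambda R$, it converges to
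\[
\frac12\left(\frac{1-P(t)}{1-P(s)}\right)^{1/\lambda}.
\]
If $1-P(s)\propto s^{-a}$ in this range, the error depends only on $t/s$. Weber's law then holds exactly in the limit, at every budget and for every exponent $a>0$. More generally, where the density $p$ is positive and continuous, the threshold at a fixed error rate is asymptotically proportional to $(1-P)/(Rp)$ as $R\to\infty$. The Fisher analysis of \cite{GS} gives $(1-P)^{1/2}/p$ as the dependence on the prior, so the two predictions separate for strong, rare stimuli.

\section{Discussion}
We have determined how much information a monotonic population can obtain from a given number of spikes. For one attribute, the optimal summed response is the cumulative hazard of the prior, scaled and rectified. For several attributes with a Gaussian copula, at large budgets, it is proportional to the cumulative hazard of a single index, to whose variance all attributes contribute equally. This prediction concerns pooled activity, and could be compared with measurements that do not resolve individual tuning curves.

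The results have several limitations. For $k\ge2$, the optimum is found as $R\to\infty$ with $k$ and the prior fixed, and we give no rate of convergence. We have shown that $N/R\to\infty$ suffices, but have not determined the optimum with fewer neurons. Our constructions use steep tuning curves that are silent below threshold. The upper bounds remain valid when slopes are limited or spontaneous firing is imposed, but they need not be attainable. We have also assumed independent noise, and a common direction of tuning for each attribute. Mixing ON and OFF neurons saves spikes in one dimension \cite{Wang16,Gjorgjieva}, and the optimal mixture for several attributes remains open.

Finally, the factor $\sqrt k$ has a familiar analogue. The total influence of a monotone Boolean function of $k$ bits is at most of order $\sqrt k$, the order attained by majority \cite{ODonnell}. In our problem too, a single monotonic quantity must be as sensitive as possible to all of its inputs, and Eq.~(\ref{xstar}) is a graded form of majority vote.

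\appendix
\section{Upper bound for several attributes}\label{app:upper}
We prove Lemma~\ref{lem:upper}. Write $x_R=\Lambda/R\in\X$.

\textbf{Compactness.} Monotonicity gives $x_R(s)\le1/\Pr(S\ge s)<\infty$. By a diagonal argument, a subsequence converges at every rational point $q$, to a value $\bar x(q)$. Let $x(s)$ be the infimum of $\bar x(q)$ over rational $q$ exceeding $s$ strictly in every coordinate. This function is monotonic. Bracketing $s$ between rational points shows that $x_R(s)\to x(s)$ wherever $x$ is continuous, hence almost everywhere. Fatou's lemma gives $x\in\X$.

\textbf{Grids.} Now consider any subsequence with $x_R\to x$ almost everywhere. By Fubini's theorem, we can choose $\theta\in\R$ such that this convergence also holds almost everywhere within each hyperplane $\{s_i=\theta+t\}$, for all $i$ and all dyadic rationals $t$. For $\delta=2^{-j}\le1$, partition each axis into intervals $[t,t+\delta)$ with $t\in\theta+\delta\Z$. For $y\in\X$, define
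\[
D_i^\delta y(s)=\frac{y(t+\delta,s_{-i})-y(t,s_{-i})}{\delta}\qquad\text{when }s_i\in[t,t+\delta).
\]
Then $D_i^\delta x_R\to D_i^\delta x$ almost everywhere as $R\to\infty$. Also, $D_i^\delta y\to\partial_iy$ almost everywhere as $\delta\to0$.

\textbf{Uniform integrability.} Fix $s_{-i}$, and suppress it from the notation. For $t\in\theta+\Z$, let $c_t$ be the minimum of $p$ on $[t+1,t+2]$. On $[t,t+1)$ we have $p\,e^{-2\ell}\le c_t$. The integral of $D_i^\delta y$ over this interval telescopes, so
\[
\int_t^{t+1}p\,e^{-2\ell}\,D_i^\delta y\ud s_i\le c_t\,y(t+1)\le\int_{t+1}^{t+2}p\,y\ud s_i .
\]
Summing over $t$ and integrating over $s_{-i}$ gives $\E[e^{-2\ell}D_i^\delta y]\le1$. Now
\[
\log(1+D_i^\delta y)\le2\ell+\log\big(1+e^{-2\ell}D_i^\delta y\big)\le2\ell+\big(e^{-2\ell}D_i^\delta y\big)^{1/2}.
\]
The first term is a fixed integrable function, and the second has second moment at most one. Hence the variables $\log(1+D_i^\delta y(S))$ are uniformly integrable over all $y\in\X$ and all $\delta$. Fatou's lemma also gives $\E\log(1+\partial_iy(S))<\infty$, so $F$ is well defined and $F<\infty$.

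\textbf{Entropy bound.} Let $Z$ be the grid cube that contains $S$, and let $\omega_\delta$ be the expected oscillation of $\log p$ over $Z$. The oscillation is at most $2\ell(S)$, so $\omega_\delta\to0$ by continuity and dominated convergence. The conditional density of $S_i$ given $(S_{-i},Z)$ is at most $\delta^{-1}$ times the exponential of the oscillation. Therefore
\[
H(S_i\,|\,S_{-i},Z)\ge\log\delta-\omega_\delta .
\]
Given $(S_{-i},Z)$, the population encodes the scalar $S_i$ on an interval across which $\Lambda$ increases by at most $\delta R\,D_i^\delta x_R$. By Eq.~(\ref{peakbound}),
\[
I(S_i;r\,|\,S_{-i},Z)\le\E\log\big(1+\delta R\,D_i^\delta x_R(S)/e\big).
\]
Conditioning reduces entropy, so the chain rule gives
\[
H(S\,|\,r)\ge H(S\,|\,r,Z)\ge\sum_i\big[H(S_i\,|\,S_{-i},Z)-I(S_i;r\,|\,S_{-i},Z)\big].
\]
Combining the last three inequalities,
\[
I(S;r)-k\log R\le H(S)-k+k\,\omega_\delta+\sum_i\E\log\Big(\frac{e}{\delta R}+D_i^\delta x_R(S)\Big).
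\]
Let $R\to\infty$, and then $\delta\to0$. In both limits the integrands converge almost surely and have uniformly integrable positive parts, so the reverse Fatou lemma applies. The resulting bound is $F(x)$.\qed

\section{Construction of optimal populations}\label{app:lower}
We prove Lemma~\ref{lem:lower}, and complete the proof of Theorem~\ref{thm:product}(a). The aim is that, within any small region, nearly all the variation in the response should come from neurons that are step functions of a single attribute.

\textbf{Smoothing.} Let $x\in\X$ have finite $F$, since otherwise there is nothing to prove. Let $U$ have a smooth density supported in $[0,1]^k$, and recall that $b(t)=\frac12+\frac1\pi\arctan t$. For $\epsilon,\zeta\in(0,1)$, the function
\[
\tilde x(s)=(1-\epsilon)\,\E\,x(s-\zeta U)+\frac\epsilon k\sum_ib(s_i)
\]
is smooth and belongs to $\X$. Fatou's lemma, applied to difference quotients, gives
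\[
\partial_i\tilde x(s)\ge(1-\epsilon)\,\E\,\partial_ix(s-\zeta U)+\epsilon\,b'(s_i)/k .
\]
As $\zeta\to0$, the expectation tends to $\partial_ix(s)$ almost everywhere, because $\partial_ix$ is locally integrable. Since $\log b'(S_i)$ is integrable, Fatou's lemma gives $\liminf_{\zeta\to0}F(\tilde x)\ge F(x)+k\log(1-\epsilon)$. We may therefore assume that $x$ is smooth, with positive partial derivatives and finite $F$.

\textbf{A ladder of thresholds.} Suppose a variable $U\in[0,1)$ is observed through independent Poisson counts with means $(A/L)\,\ind\{U\ge l/L\}$, $l=1,\dots,L$. Let $\hat U$ be the largest $l/L$ with a nonzero count, or zero if there is none. Then $U-\hat U\ge0$, and
\begin{align}
\E(U-\hat U)\le\frac1L\Big(1+\sum_{j\ge1}e^{-jA/L}\Big)\le\frac1L+\frac1A .\label{laddermean}
\end{align}
The exponential distribution has the largest entropy among nonnegative variables of a given mean, so
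\begin{align}
H(U\,|\,\text{counts})\le H(U-\hat U)\le1+\log\Big(\frac1L+\frac1A\Big).\label{ladder}
\end{align}

\textbf{Designs.} Fix a box $B=[-K,K)^k$ and a mesh $\eta$, where $K$ and $1/\eta$ are positive integers. The \emph{cell} at $q\in\eta\Z^k$ is $q+[0,\eta)^k$. A \emph{design} is a finite list of sets $V$ with weights $c_V>0$, where each $V$ is a union of cells and has a monotonic indicator. We call $V$ an \emph{$i$-edge} at $q$ if
\[
q-\eta\sigma\in V\iff\sigma_i=0,\qquad\text{for all }\sigma\in\{0,1\}^k .
\]
For $s$ in the cell at $q$, let $a_i(s)$ be $\eta^{-1}$ times the total weight of the $i$-edges at $q$. We claim that for every $K$ and every $\beta>0$, there are a mesh and a design such that
\begin{align}
\sum_Vc_V\,\ind_V\le x\ \text{ on }\R^k,\qquad a_i\ge e^{-\beta}\,\partial_ix\ \text{ on }B\ \text{ for all }i.\label{design}
\end{align}

To prove this, we average over offset grids, a device familiar from tile coding \cite{Albus}. Let $M\ge2$ be an integer with $\delta=M\eta\le1$. For $\nu\in\{0,\dots,M-1\}^k$, let $\lfloor s\rfloor_\nu$ denote $s$ rounded down to the lattice $\eta\nu+\delta\Z^k$. Let $0=\tau_0<\dots<\tau_J$ consist of zero and the values of $x$ on $\eta\Z^k\cap[-K-2,K]^k$. Take the sets and weights
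\[
V_{\nu,j}=\{s:x(\lfloor s\rfloor_\nu)\ge\tau_j\},\qquad c_{\nu,j}=(\tau_j-\tau_{j-1})/M^k,\qquad1\le j\le J .
\]
Their weighted sum is at most $M^{-k}\sum_\nu x(\lfloor s\rfloor_\nu)\le x(s)$.

Fix $i$ and a cell in $B$, with corner $q$. There are $(M-1)^{k-1}$ offsets $\nu$ for which $q_i$, and no other coordinate of $q$, lies on the coarse lattice. For these, $\lfloor q-\eta\sigma\rfloor_\nu=\lfloor q\rfloor_\nu-\sigma_i\delta e_i$, where $e_i$ is the $i$th unit vector. So $V_{\nu,j}$ is an $i$-edge at $q$ whenever $x(\lfloor q\rfloor_\nu-\delta e_i)<\tau_j\le x(\lfloor q\rfloor_\nu)$. Summing these weights and using the mean value theorem gives, for $s$ in the cell,
\[
a_i(s)\ge(1-1/M)^{k-1}\min_{|t-s|_\infty\le2\delta}\partial_ix(t).
\]
Since $\partial_ix$ is positive and continuous, Eq.~(\ref{design}) follows on taking $M$ large and then $\eta$ small.

\textbf{The population.} Fix a design satisfying Eq.~(\ref{design}), and $\epsilon\in(0,1)$. Write $\one=(1,\dots,1)$. For each $l=1,\dots,L$, take one neuron for each set $V$ and one for each attribute $i$:
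\[
h_{V,l}(s)=\frac{(1-\epsilon)R\,c_V}{L}\;\ind\Big\{s-\frac{l\eta}{L}\one\in V\Big\},\qquad
h_{i,l}(s)=\frac{\epsilon R}{kL}\;\ind\Big\{b(s_i)\ge\frac lL\Big\}.
\]
These neurons are binary, and $\Lambda\le(1-\epsilon)Rx+\epsilon R$, so the budget is met. Their number is a fixed multiple of $L$. We can thus choose $L$ with $L/R\to\infty$ while using at most $N(R)$ neurons.

Let $Z$ be the cell containing $S$ if $S\in B$, and a single additional symbol otherwise. By Eq.~(\ref{laddermean}), the neurons $h_{i,l}$ give an estimate of $S$ that converges in probability as $R\to\infty$. Cell boundaries have probability zero and $Z$ takes finitely many values, so Fano's inequality gives $H(Z\,|\,r)\to0$.

Condition on $S$ lying in the cell at $q$, within $B$. If $V$ is an $i$-edge at $q$, then neuron $(V,l)$ is active exactly when $(S_i-q_i)/\eta\ge l/L$. Summing the counts over the $i$-edges, for each $l$, gives a ladder with $A=(1-\epsilon)R\eta\,a_i(q)$. By Eq.~(\ref{ladder}),
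\[
H(S_i\,|\,r,Z=q)\le1-\log\big((1-\epsilon)R\,a_i(q)\big)+o(1).
\]
Condition instead on $S\notin B$. The neurons $h_{i,l}$ form a ladder for $b(S_i)$, and a change of variables gives
\[
H(S_i\,|\,r,S\notin B)\le1-\log(\epsilon R/k)-\E[\log b'(S_i)\,|\,S\notin B]+o(1).
\]
Since $H(S\,|\,r)\le H(Z\,|\,r)+\sum_iH(S_i\,|\,r,Z)$, we conclude that
\begin{align*}
\liminf_{R\to\infty}\,[I(S;r)-k\log R]\ \ge\ H(S)-k&+\E\Big[\ind_B(S)\sum_i\log\big((1-\epsilon)e^{-\beta}\partial_ix(S)\big)\Big]\\
&+\E\Big[\ind_{B^c}(S)\sum_i\log\big(\epsilon\,b'(S_i)/k\big)\Big].
\end{align*}
Letting $\beta\to0$, then $K\to\infty$, and then $\epsilon\to0$, the right side tends to $F(x)$. This proves Lemma~\ref{lem:lower}.

\textbf{Product tuning for $k\le3$.} Let $\mu$ be the measure whose density is the integrand of Eq.~(\ref{corners}). For an integer $K'>K$, take the design
\[
V_t=\{s:s\ge t\},\qquad c_t=\mu\Big(\prod_i(t_i-\eta,t_i]\Big),\qquad t\in\eta\Z^k\cap(-K',K]^k .
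\]
Its weighted sum is at most $x^*$. The set $V_t$ is an $i$-edge at $q$ exactly when $t_i=q_i$ and $t_j\le q_j-\eta$ for all $j\ne i$. Thus, on a cell in $B$ with corner $q$,
\[
a_i=\eta^{-1}\mu\{t:\ q_i-\eta<t_i\le q_i,\ \ -K'<t_j\le q_j-\eta\ \text{ for }j\ne i\}.
\]
As $\eta\to0$, this converges uniformly on $B$ to the integral of the density of $\mu$ over the face $\{t_i=s_i,\ -K'<t_j\le s_j\text{ for }j\ne i\}$. As $K'\to\infty$, that integral increases to $\partial_ix^*(s)>0$, uniformly on the closure of $B$ by Dini's theorem. So Eq.~(\ref{design}) can be met for $x=x^*$ with these designs. All the resulting neurons $h_{V,l}$ and $h_{i,l}$ have product tuning, and the preceding argument shows that such populations attain $k\log R+F(x^*)-o(1)$.\qed

\begin{thebibliography}{99}
\bibitem{Barlow} H.~B. Barlow. Possible principles underlying the transformation of sensory messages. In \emph{Sensory Communication}. MIT Press, 1961.
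\bibitem{Laughlin} S.~Laughlin. A simple coding procedure enhances a neuron's information capacity. \emph{Z. Naturforsch. C}, 36:910--912, 1981.
\bibitem{GS} D.~Ganguli and E.~P. Simoncelli. Implicit embedding of prior probabilities in optimally efficient neural populations. arXiv:1209.5006, 2012.
\bibitem{Wang16} Z.~Wang, X.-X. Wei, A.~A. Stocker, and D.~D. Lee. Efficient neural codes under metabolic constraints. \emph{Adv. Neural Information Processing Systems}, 29:4619--4627, 2016.
\bibitem{Nikitin} A.~P. Nikitin, N.~G. Stocks, R.~P. Morse, and M.~D. McDonnell. Neural population coding is optimized by discrete tuning curves. \emph{Phys. Rev. Lett.}, 103:138101, 2009.
\bibitem{Gjorgjieva} J.~Gjorgjieva, M.~Meister, and H.~Sompolinsky. Functional diversity among sensory neurons from efficient coding principles. \emph{PLoS Comput. Biol.}, 15, 2019.
\bibitem{Shao} S.~Shao, M.~Meister, and J.~Gjorgjieva. Efficient population coding of sensory stimuli. \emph{Phys. Rev. Research}, 5:043205, 2023.
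\bibitem{Wang13} Z.~Wang, A.~A. Stocker, and D.~D. Lee. Optimal neural population codes for high-dimensional stimulus variables. \emph{Adv. Neural Information Processing Systems}, 26, 2013.
\bibitem{Yerxa} T.~E. Yerxa, E.~Kee, M.~R. DeWeese, and E.~A. Cooper. Efficient sensory coding of multidimensional stimuli. \emph{PLoS Comput. Biol.}, 16, 2020.
\bibitem{Harel} Y.~Harel and R.~Meir. Optimal multivariate tuning with neuron-level and population-level energy constraints. \emph{Neural Computation}, 32, 2020. arXiv:1911.12656.
\bibitem{Finkelstein} A.~Finkelstein, N.~Ulanovsky, M.~Tsodyks, and J.~Aljadeff. Optimal dynamic coding by mixed-dimensionality neurons in the head-direction system of bats. \emph{Nature Communications}, 9, 2018.
\bibitem{Johnston} W.~J. Johnston, S.~E. Palmer, and D.~J. Freedman. Nonlinear mixed selectivity supports reliable neural computation. \emph{PLoS Comput. Biol.}, 16, 2020.
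\bibitem{Subramaniam} A.~G. Subramaniam, V.~Wang, M.~Li, B.~S. Ruben, and C.~Pehlevan. Optimal degrees of pure and mixed selectivity in a multimodal network model with sensory asymmetries. arXiv:2612.05311, 2026.
\bibitem{CC} Y.~Chabrillac and J.-P. Crouzeix. Continuity and differentiability properties of monotone real functions of several real variables. \emph{Math. Programming Study}, 30:1--16, 1987.
\bibitem{LM} A.~Lapidoth and S.~M. Moser. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. \emph{IEEE Trans. Inform. Theory}, 49:2426--2467, 2003.
\bibitem{Verdu} S.~Verd\'u. The exponential distribution in information theory. \emph{Problems of Information Transmission}, 32:86--95, 1996.
\bibitem{Bethge} M.~Bethge, D.~Rotermund, and K.~Pawelzik. Optimal short-term population coding: when Fisher information fails. \emph{Neural Computation}, 14:2317--2351, 2002.
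\bibitem{WS} X.-X. Wei and A.~A. Stocker. Mutual information, Fisher information, and efficient coding. \emph{Neural Computation}, 28:305--326, 2016.
\bibitem{MO} A.~W. Marshall and I.~Olkin. Scaling of matrices to achieve specified row and column sums. \emph{Numer. Math.}, 12:83--90, 1968.
\bibitem{Maillard} S.~Maillard, T.~Roncalli, and J.~Te\"iletche. The properties of equally weighted risk contribution portfolios. \emph{J. Portfolio Management}, 36(4):60--70, 2010.
\bibitem{Sampford} M.~R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132, 1953.
\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Albus} J.~S. Albus. A new approach to manipulator control: the cerebellar model articulation controller (CMAC). \emph{J. Dynamic Systems, Measurement, and Control}, 97:220--227, 1975.
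\end{thebibliography}

\end{document}
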